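\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}(\Sigma)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Unbounded Solutions of the Hamilton-Jacobi-Bellman Inequality for Singular Controls of Stochastic Recursive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the Hamilton-Jacobi-Bellman inequality of a recursive singular control problem still determines the value function if solutions need not be bounded. The drift and the diffusion are bounded, Lipschitz and possibly degenerate. The generator is Lipschitz and, at $z=0$, depends on time and on the regular control only through a bounded term. The singular control has constant non-redundant directions $G_i$ and prices $K_i>0$. Suppose there is a viscosity solution that is Lipschitz in the state. We prove that it is the only such solution if and only if the generator is unbounded below along each ray $(x,y)=(rG_i,-rK_i)$, $r\ge0$. Otherwise there is a continuum of them, each determined by a trace at infinity, and for bounded generators we describe them all. For bounded data, the value function is the only solution of growth at most $Ce^{C|x|^2}$ for which no gradient constraint is active along a half-line in its own direction. This growth condition can be dropped if the diffusion is uniformly elliptic and the $G_i$ span the state space.
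\end{abstract}

\end{frontmatter}

\section{Introduction}

Singular stochastic control goes back to Bather and Chernoff \cite{BC}. Its dynamic programming equation is a variational inequality with a constraint on the gradient. The viscosity theory of this inequality was developed by Fleming and Soner \cite{FS} and by Haussmann and Suo \cite{HS}, among others. Recursive costs, defined by a backward stochastic differential equation (BSDE), were treated by Peng \cite{P} for regular controls and by Wang \cite{W} for singular controls of linear systems.

Zhang \cite{Z} considers the general system
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
\dd X_s&=b(s,X_s,v_s)\dd s+\sigma(s,X_s,v_s)\dd W_s+G\dd\xi_s,&X_t&=x,\\
\dd Y_s&=-f(s,X_s,Y_s,Z_s,v_s)\dd s+Z_s\dd W_s-K\dd\xi_s,&Y_T&=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $v$ is a regular control and $\xi$ is nondecreasing. The value function $V(t,x)=\operatorname{ess\,inf}_{v,\xi}Y_t$ is associated with the H-J-B inequality
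\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\min\Big\{u_t+H(t,x,u,Du,D^2u),\ \min_{1\le i\le m}(Du\cdot G_i+K_i)\Big\}=0,\\
&u(T,\cdot)=\Phi .
\end{aligned}\right.
\end{equation}
Here $G_i$ is the $i$th column of $G$, $K_i$ is the $i$th entry of $K$, and
\[
H(t,x,y,p,X)=\min_{v\in U}\Big\{\tfrac12\Tr(\sigma\sigma^\top X)+b\cdot p+f(t,x,y,p^\top\sigma,v)\Big\}.
\]

The uniqueness theorem of \cite{Z} concerns bounded data and bounded solutions. Without singular controls, uniqueness holds in the class of Barles, Buckdahn and Pardoux \cite{BBP}, which contains all functions of polynomial growth. Zhang tries their barrier and finds that it does not respect the gradient constraint. Is this a defect of the barrier, or does \eqref{HJB} have other solutions? If it can have them, which generators exclude them?

The model case
\begin{equation}\label{model}
\min\{u_t+\tfrac12u_{xx}+\rho u,\ u_x+1\}=0,\qquad u(T,\cdot)=0,
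\end{equation}
already shows the answer. Its value function is $0$. For $\rho=0$ it is also solved by
\begin{equation}\label{explicit}
u(t,x)=-\E\Big[\sup_{t\le s<T}\Big(x+W_s-W_t-\frac1{T-s}\Big)^+\Big],
\end{equation}
which is Lipschitz in $x$. There is a continuum of Lipschitz solutions for every $\rho\le0$, and exactly one for every $\rho>0$.

We work with bounded $b,\sigma$ and with Lipschitz generators such that $f(t,x,y,0,v)$ differs from a function $g(x,y)$ by a bounded term. The prices $K_i$ are positive, redundant directions are deleted, and we impose a condition that is necessary for a Lipschitz solution to exist; see (A1)--(A4) below. Our results are as follows.

First, \eqref{HJB} has exactly one solution that is Lipschitz in $x$ if and only if
\begin{equation}\label{crit}
\inf_{r\ge0}\,g(rG_i,-rK_i)=-\infty\qquad\text{for every }i=1,\dots,m
\end{equation}
(Theorem \ref{main}). The drift, the diffusion, the horizon and the terminal cost do not enter this criterion. It fails for all bounded generators, and for all discounted costs with a running cost bounded below. In particular, the theorem of \cite{Z} does not extend to the class of \cite{BBP}. On the other hand, a generator $g(y)$ tending to $-\infty$ as $y\to-\infty$, however slowly, restores uniqueness.

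The mechanism is that a push of size $r$ moves $(X,Y)$ by $(rG_i,-rK_i)$. The additional solutions allow the controller to push the state to infinity and recover the price there. Under \eqref{crit}, such an option would yield unbounded gains to a controller who waits at a suitable point on the way.

Second, a Lipschitz solution is determined by its trace at infinity. For bounded $g$, the Lipschitz solutions are exactly the value functions of \eqref{FBSDE} with an additional option to stop, for an explicit class of stopping costs (Theorem \ref{class}).

Third, for bounded data, with discounting allowed, we single out $V$ among the solutions of growth $Ce^{C|x|^2}$ by a property of its action region. If the diffusion is uniformly elliptic and $G$ has rank $n$, no growth condition is needed (Theorem \ref{growth}). These are counterparts of the theorems of Tychonoff \cite{T} and Widder \cite{Wi}.

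The closest results that we know concern stationary linear problems with state constraints. On a bounded convex domain, Atar, Budhiraja and Williams \cite{ABW} show that uniqueness holds exactly when some vector satisfies the gradient constraint strictly. Here $p=0$ always does, so our obstruction is a different one. On a cone, Atar and Budhiraja \cite{AB} note that uniqueness may fail in the class of polynomial growth, for instance when control is free, and recover it among functions with compact level sets. The value has also been characterized through constrained BSDEs \cite{BCH,EMP}. The idea of classifying solutions by data at infinity is known for first-order Hamilton-Jacobi equations; see Ishii and Mitake \cite{IM}. We are not aware of an earlier necessary and sufficient condition for \eqref{HJB}, or of a description of its solutions.

The paper is organized as follows. Section \ref{s2} contains the assumptions and the known results that we use. Section \ref{s3} treats Lipschitz solutions and Section \ref{s4} solutions of faster growth. Examples are given in Section \ref{s5}, and one lemma is proved in the Appendix.

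\section{Formulation of the Problem}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $U\subset\R^k$ be compact. A control on $[t,T]$ is a progressively measurable pair $(v,\xi)$ with values in $U\times\R^m_+$, where $\xi$ is nondecreasing and left-continuous, $\xi_t=0$ and $\E|\xi_T|^2<\infty$. The state lies in $\R^n$.

We write $\Sigma=[0,T]\times\R^n$ and $\jb{x}=(1+|x|^2)^{1/2}$. The standard basis of $\R^m$ is $e_1,\dots,e_m$, and vectors are ordered coordinatewise. By $\Lip$ we denote the continuous functions on $\Sigma$ that are Lipschitz in $x$, uniformly in $t$. This is the class used in \cite{Z} with boundedness removed. The constant $C$ may change from line to line.

We say that a function $\phi$ on $\R^n$ \emph{satisfies the constraint} if
\begin{equation}\label{con}
\phi(x)\le\phi(x+Gh)+Kh,\qquad x\in\R^n,\ h\in\R^m_+ .
\end{equation}
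For a function on $\Sigma$ this is required at each time. Our assumptions are the following.

\begin{description}
\item[(A1)] $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(t,v)$.
\item[(A2)] $\Phi$ is Lipschitz. The function $f$ is continuous and $L$-Lipschitz in $(x,y,z)$. There is an $L$-Lipschitz function $g$ with $|f(t,x,y,0,v)-g(x,y)|\le L$.
\item[(A3)] For each $i$ we have $K_i>0$, and there is $p\in\R^n$ such that $p\cdot G_i+K_i=0$ and $p\cdot G_j+K_j>0$ for $j\ne i$.
\item[(A4)] $\Phi$ satisfies the constraint, and $\inf_tV(t,0)>-\infty$.
\end{description}

\begin{remark}
In (A2) one can take $g=0$ if $f$ is bounded, and $g(x,y)=f(x,y,0,v_0)$ if $f$ is independent of $t$ and Lipschitz in $v$.

The second part of (A3) is a normalization. The solutions of \eqref{HJB} depend on $(G,K)$ only through the polyhedron $\{p:p\cdot G_i+K_i\ge0\text{ for all }i\}$, and (A3) holds once redundant inequalities are deleted.

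By Lemma \ref{pen} below, (A4) is necessary for the existence of a solution in $\Lip$. Its second part holds if $\Phi$ and $g(\cdot,0)$ are bounded below, since $-Ce^{C(T-t)}$ is then a subsolution lying below $\Phi$.
\end{remark}

\begin{definition}
A continuous function $u$ on $\Sigma$ is a \emph{subsolution} (\emph{supersolution}) if
\[
\min\Big\{\varphi_t+H(t,x,u,D\varphi,D^2\varphi),\ \min_i(D\varphi\cdot G_i+K_i)\Big\}\ge0\quad(\le0)
\]
whenever $\varphi\in C^{1,2}$ and $u-\varphi$ has a local maximum (minimum) at $(t,x)$ with $0<t<T$. It is a \emph{solution} if it is both and $u(T,\cdot)=\Phi$.
\end{definition}

It is standard, also for upper semicontinuous functions, that the viscosity inequalities $Du\cdot G_i+K_i\ge0$ are equivalent to the constraint for $0<t<T$. Thus, for a subsolution $u$, the \emph{lift}
\[
w(t,x,h)=u(t,x+Gh)+Kh,\qquad h\in\R^m_+,
\]
is nondecreasing in $h$, and $w(t,x,h)\ge u(t,x)$. Every lift satisfies
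\begin{equation}\label{shift}
w(t,x-rG_i,h+re_i)=w(t,x,h)+rK_i .
\end{equation}
Put $\gamma(h)=g(Gh,-Kh)$. By (A2),
\begin{equation}\label{gam}
|f(t,x+Gh,y-Kh,z,v)-\gamma(h)|\le L(1+|x|+|y|+|z|).
\end{equation}

\begin{definition}[Trace]
Let $u:\Sigma\to(-\infty,+\infty]$ satisfy the constraint. Its \emph{trace at infinity} is
\[
\Gamma u(t,x)=\min_{i}\lim_{r\to\infty}\big[u(t,x+rG_i)+rK_i\big]\in[u(t,x),+\infty].
\]
\end{definition}

\begin{definition}[Obstacle]
An \emph{obstacle} is a continuous function $\psi:\Sigma\to(-\infty,+\infty]$ that satisfies the constraint, $\psi(T,\cdot)\ge\Phi$, and $\psi(t,x)\le\psi(t,x')+C|x-x'|$. It is \emph{ruled} if $\Gamma\psi=\psi$.
\end{definition}

For an obstacle $\psi$ and an integer $N\ge0$, consider the penalized problem
\begin{equation}\label{PN}
\min\Big\{u_t+H-N\sum_i(Du\cdot G_i+K_i)^-,\ \psi-u\Big\}=0,\qquad u(T,\cdot)=\Phi .
\end{equation}
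The next lemma collects known facts.

\begin{lemma}\label{pen}
Assume \emph{(A1)--(A2)}. Problem \eqref{PN} has a viscosity solution $V^N_\psi\in\Lip$, with a Lipschitz constant independent of $N$. On any strip $[t_0,t_1]\times\R^n$, a continuous subsolution of \eqref{PN} with linear growth that lies below $V_\psi^N$ at time $t_1$ lies below it throughout. Hence $V^N_\psi$ decreases to a limit $V_\psi$, with values in $[-\infty,\infty)$. For $\psi\equiv+\infty$ this limit is $V$.
\end{lemma}

\paragraph{Proof}
Equation \eqref{PN} corresponds to \eqref{FBSDE} with $\dd\xi_s=a_s\dd s$, $a_s\in[0,N]^m$, when the controller may also stop and pay $\psi$. For $\psi\equiv+\infty$, the value is a solution and comparison holds by \cite{P,BL1}. For $\psi\in\Lip$, the same is true by \cite[Theorems 4.1 and 5.1]{BL2}, applied to $-u$; see also \cite{WY}. A general obstacle can be replaced by $\min(\psi,V^0_\infty+1)\in\Lip$, because all the subsolutions concerned lie below $V^0_\infty$.

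For a fixed control and stopping time, $Ga$ cancels in the difference of two states and $Ka$ cancels in the difference of two generators. The usual SDE and BSDE estimates therefore give a Lipschitz constant independent of $N$.

Finally, given $\xi$, put $\xi^N_s=\inf_{t\le r\le s}\{\xi_r+N(s-r)\}$ in each coordinate. These controls are $N$-Lipschitz and increase to $\xi$, by left-continuity. The same estimates, applied to $X-G\xi$ and $Y+K\xi$, show that the costs converge in $L^2$. Hence $V=\inf_NV^N_\infty$. \hfill$\Box$

\section{Lipschitz Solutions}\label{s3}

Throughout this section (A1)--(A4) are in force. We begin with an estimate that explains the role of \eqref{crit}.

\begin{lemma}\label{time}
\emph{(i)} Let $u\in\Lip$ have Lipschitz constant $\Lambda$ and satisfy $u_t+H\ge0$ in the viscosity sense. Then, for $s<t$ and $a=g(x,u(t,x))$,
\begin{equation}\label{t1}
u(s,x)\le u(t,x)+C\sqrt{t-s}+(t-s)\big(e^{LT}a^+-e^{-LT}a^-\big),
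\end{equation}
where $C$ depends only on $\Lambda$ and the data.

\emph{(ii)} If $u:\Sigma\to\R$ is uniformly Lipschitz in $x$ and satisfies \eqref{t1} and the constraint, then its lift satisfies
\begin{equation}\label{t2}
\gamma^-(h)\le Ct^{-1}\big(\jb{x}+|w(t,x,h)|\big),\qquad t>0,
\end{equation}
with $C$ depending on $u$.
\end{lemma}

\paragraph{Proof}
(i) Fix $x=x_0$, put $\eta=\sqrt{t-s}$, and define
\begin{equation}\label{cone}
\pi(x)=(\Lambda+1)\sqrt{\eta^2+|x-x_0|^2}.
\end{equation}
Let $k(r)=\max_x\{u(r,x)-\pi(x)\}-u(t,x_0)$. Every maximum point satisfies $|x-x_0|\le(\Lambda+1)\eta$. The function $k$ is continuous, $k(t)\le0$, and $k(s)\ge u(s,x_0)-u(t,x_0)-(\Lambda+1)\eta$. Since $|D\pi|\le C$ and $|D^2\pi|\le C/\eta$, we have
\[
k'+L|k|+a+C/\eta\ge0
\]
in the viscosity sense. Hence $k$ lies below the solution of the corresponding ODE that vanishes at $t$. At time $s$ that solution equals $\theta(t-s)(a+C/\eta)$ for some $\theta\in[e^{-LT},e^{LT}]$. This gives \eqref{t1}.

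(ii) Apply \eqref{t1} at the point $x+Gh$ with $s=0$. If $a<0$, then
\[
u(0,x)\le w(0,x,h)\le w(t,x,h)+C-te^{-LT}a^- .
\]
In all cases $\gamma^-(h)\le a^-+L(|x|+|w(t,x,h)|)$, and \eqref{t2} follows. \hfill$\Box$

\medskip
The next lemma produces solutions. Its last assertion says that the H-J-B inequality does not detect a ruled obstacle.

\begin{lemma}\label{exist}
Let $\psi$ be an obstacle with $\inf_tV_\psi(t,0)>-\infty$. Then $V_\psi\in\Lip$, and it is the largest subsolution of linear growth with $u\le\psi$ and $u(T,\cdot)\le\Phi$. If $\psi$ is ruled, then $V_\psi$ is a solution of \eqref{HJB}. In particular, $V$ is the largest solution of linear growth.
\end{lemma}

\paragraph{Proof}
Write $u^N=V^N_\psi$ and $u=V_\psi$, with lifts $w^N$ and $w$. Let $\Lambda$ be a common Lipschitz constant of $\psi$ and all $u^N$. A subsolution of \eqref{HJB} below $\psi$ is a subsolution of \eqref{PN}, so maximality follows from Lemma \ref{pen}.

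As a decreasing limit, $u$ is upper semicontinuous and satisfies the subsolution inequality \cite[Section 6]{CIL}. It inherits \eqref{t1} from $u^N$, so it is right-continuous in $t$. It therefore satisfies the constraint at $t=0$ as well, and it does so at $t=T$ by (A4). Hence \eqref{t2} holds for $u$.

We prove left-continuity at a point $(t_0,x_0)$ with $t_0>0$. Fix $\eta\in(0,1)$ and define $\pi$ by \eqref{cone}. Choose $s_0\in(t_0/2,t_0)$ such that $\psi(s,x_0)>u(t_0,x_0)-\eta$ on $[s_0,t_0]$, and set
\[
\phi(s,x)=u(t_0,x_0)-\eta-\pi(x)-A(t_0-s).
\]
We claim that $u^N\ge\phi$ for $s_0<s\le t_0$, with $A>0$ independent of $N$. If not, then for small $\varepsilon>0$ the function
\[
w^N(s,x,h)-\phi(s,x)+\varepsilon\sum_ih_i+\frac{\varepsilon}{s-s_0}
\]
has a negative infimum over $(s_0,t_0]\times\R^n\times\R^m_+$. The infimum is attained, because $w^N\ge w\ge u(s,x)$ and $u(s,x)+\pi(x)\ge|x-x_0|-C$.

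At the minimum point, $u(s,x)\le w\le w^N<\phi$. Hence $s<t_0$, and $x$, $w$, $w^N$ are bounded independently of $N$, $A$, $\varepsilon$. By \eqref{t2}, so is $\gamma^-(h)$. The obstacle is not reached, since
\[
\psi(s,x+Gh)+Kh\ge\psi(s,x)>\phi>w^N .
\]
The variation \eqref{shift} gives $D\phi\cdot G_i+K_i\ge-\varepsilon$. The supersolution property of $u^N$ at $(s,x+Gh)$ and \eqref{gam} now yield $A-C_\eta-Nm\varepsilon\le0$, where $C_\eta$ does not depend on $N$, $A$, $\varepsilon$. This is false for $A=C_\eta+1$ and small $\varepsilon$, which proves the claim. Letting $N\to\infty$, $s\uparrow t_0$ and $\eta\to0$, we obtain left-continuity.

Thus $u\in\Lip$, and $u^N\to u$ locally uniformly by Dini's theorem. By stability, $u$ is a supersolution on $\{u<\psi\}$. Suppose that $\psi$ is ruled and $u(t,x)=\psi(t,x)$. Then, for some $i$ and all $r\ge0$,
\[
u(t,x+rG_i)+rK_i\le\psi(t,x+rG_i)+rK_i=u(t,x).
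\]
Every test function touching $u$ from below at $(t,x)$ therefore has $D\varphi\cdot G_i+K_i\le0$. So $u$ is a supersolution there too. The last assertion is the case $\psi\equiv+\infty$. \hfill$\Box$

\medskip
We turn to comparison. We use the following consequence of the theorem of sums, which is proved in the Appendix.

\begin{lemma}\label{lin}
Let $u_1\in\Lip$ be a subsolution with Lipschitz constant $\Lambda$, let $u_2$ be a supersolution, and let $w_1,w_2$ be their lifts. Let $0<\bar t<T$, and let $\Theta(t,x,h,y)$ be smooth near $(\bar t,\bar x,\bar h,w_2(\bar t,\bar x,\bar h))$, with $\Theta_y>0$ and $\Theta_{h_i}<0$ for all $i$. Suppose that $w_1-\Theta(\cdot,w_2)$ has a local maximum at $(\bar t,\bar x,\bar h)$ relative to $\{h\ge\bar h\}$. Then there are $v\in U$ and $q\in\R^n$ such that $p=\Theta_x+\Theta_yq$ satisfies $|p|\le\Lambda$ and
\begin{equation}\label{lineq}
\Theta_t+b\cdot\Theta_x+\tfrac12\Tr(\sigma\sigma^\top M)+f(u_1,p^\top\sigma)-\Theta_yf(u_2,q^\top\sigma)\ge0 .
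\end{equation}
Here $M=\Theta_{xx}+\Theta_{xy}q^\top+q\Theta_{xy}^\top+\Theta_{yy}qq^\top$, and $b,\sigma,f,u_1,u_2$ are evaluated at time $\bar t$, state $\bar x+G\bar h$ and control $v$.
\end{lemma}

The lifts need not tend to infinity with $h$, and traces are in general only lower semicontinuous. So we cannot rely on a maximum point of the difference of two solutions. Instead we follow the difference along a chain of unit boxes to infinity, and keep account of the running cost on the way.

\begin{lemma}[Comparison]\label{comp}
Let $u_1\in\Lip$ be a subsolution and let $u_2$ be a solution. Suppose either that $u_2\in\Lip$, or that $u_2$ and $\gamma$ are bounded below. Let $0<t_*<t^*\le T$. If $u_1\le u_2$ at time $t^*$ and $u_1\le\Gamma u_2$ on $[t_*,t^*]\times\R^n$, then $u_1\le u_2$ on $[t_*,t^*]\times\R^n$.
\end{lemma}

\paragraph{Proof}
We may take $t^*=T$, and we consider only times $t\ge t_*$. Since $w_2\ge u_2\ge-C\jb{x}$, there is $B>0$ such that
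\[
R:=w_2+B\jb{x}\ge|w_2|+\jb{x}.
\]
In both cases of the lemma $\gamma^-\le CR$, in the first one by \eqref{t2}. Hence \eqref{gam} gives
\begin{equation}\label{flow}
f(t,x+Gh,u_2(t,x+Gh),z,v)\ge\gamma^+(h)-C(R+|z|).
\end{equation}
Put $\Delta=w_1-w_2$ and
\[
\Psi(t,x,h)=e^{Lt}\big(1-e^{-\Delta}\big)-\varepsilon e^{-\kappa t}R,\qquad\varepsilon'=\varepsilon e^{-\kappa T}.
\]
The constant $\kappa$ is chosen below, independently of $\varepsilon$. Where $\Psi>0$ we have $\Delta>0$, $t<T$ and $R\le e^{LT}/\varepsilon'$. Suppose that $u_1>u_2$ at some $(t_0,x_0)$, and fix $\varepsilon>0$ with $\Psi(t_0,x_0,0)>0$.

\emph{Step 1.} We claim that if $\Psi(s,x',k)>0$, then there is $(t,x,h)$ with $t\ge s$, $h\ge k$, $|h-k|_\infty=1$ and
\begin{equation}\label{step}
\Psi(t,x,h)\ge\Psi(s,x',k)+\varepsilon'\gamma^+(k)(t-s).
\end{equation}
For $\eta>0$ let
\[
P(t,h)=\varepsilon'\gamma^+(k)(t-s)+\frac{\eta}{t-s}-\eta\sum_i(h_i-k_i),
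\]
and let $\mu_\eta$ be the maximum of $\Psi-P$ over $(s,T]\times\R^n\times(k+[0,1]^m)$. Evaluating at $(s+\sqrt\eta,x',k)$, we see that $\liminf_{\eta\to0}\mu_\eta\ge\Psi(s,x',k)$. So $\Psi>0$ at the maximum point when $\eta$ is small. It suffices to show that $|h-k|_\infty=1$ there, since \eqref{step} then follows by compactness as $\eta\to0$.

Suppose that $|h-k|_\infty<1$. Define
\[
Q(t,x,h,y)=e^{-Lt}\big[\mu_\eta+P(t,h)+\varepsilon e^{-\kappa t}(y+B\jb{x})\big].
\]
Then $1-e^{-\Delta}\le Q(\cdot,w_2)$, with equality at the maximum point. Hence Lemma \ref{lin} applies there with $\Theta=y-\log(1-Q)$. Writing $\varepsilon_t=\varepsilon e^{-(L+\kappa)t}$, we have
\[
\Theta_t=e^{\Delta}Q_t,\qquad\Theta_y=1+\varepsilon_te^{\Delta},\qquad\Theta_x=\varepsilon_te^{\Delta}BD\jb{x}.
\]
Thus $q$ is a convex combination of $p$ and $-BD\jb{x}$, so $|q|\le\Lambda+B$. Moreover,
\[
p-q=\varepsilon_te^{\Delta}(q+BD\jb{x}),\qquad M=\varepsilon_te^{\Delta}BD^2\jb{x}+(p-q)(p-q)^\top .
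\]
As $p-q$ is bounded, $|p-q|+|M|\le C\varepsilon_te^{\Delta}$. Dividing \eqref{lineq} by $e^\Delta$ gives
\[
0\le Q_t+L\Delta e^{-\Delta}+C\varepsilon_t-\varepsilon_tf(u_2,q^\top\sigma).
\]
Now $Q_t\le-LQ-\kappa\varepsilon_tR+\varepsilon_t\gamma^+(k)$ and $\Delta e^{-\Delta}\le1-e^{-\Delta}=Q$. By \eqref{flow} and the Lipschitz continuity of $\gamma$, we also have $f(u_2,q^\top\sigma)\ge\gamma^+(k)-CR$. Altogether
\[
0\le\varepsilon_t(C-\kappa)R,
\]
with $C$ independent of $\kappa,\varepsilon,\eta$ and $(s,x',k)$. Choosing $\kappa>C$ proves the claim.

\emph{Step 2.} Iterating Step 1 from $(t_0,x_0,0)$, we obtain points $(t_j,x_j,h^j)$ along which $\Psi$ is positive and nondecreasing. The times increase to some $\tau\le T$. The vectors $h^j$ increase, and $h^j_i\to\infty$ for some $i$. Since $\Psi\le e^{LT}$, \eqref{step} gives
\[
\sum_j\gamma^+(h^j)(t_{j+1}-t_j)<\infty .
\]
Either $t_j=\tau$ for large $j$, or $\sum_j(t_{j+1}-t_j)/(\tau-t_j)=\infty$. In both cases $\liminf_j\gamma^+(h^j)(\tau-t_j)=0$. As $R$ is bounded along the chain, there is a subsequence on which
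\[
\gamma^+(h^j)(\tau-t_j)\to0,\qquad x_j\to\bar x,\qquad w_2(t_j,x_j,h^j)\to\ell\in\R .
\]

Fix $j$ and $r\ge0$. For large $l$ we have $h^j+re_i\le h^l$, so monotonicity and continuity give $w_2(\tau,\bar x,h^j+re_i)\le\ell$. Let $r\to\infty$ and use $u_1\le\Gamma u_2$ at $(\tau,\bar x+Gh^j)$. This gives $w_1(\tau,\bar x,h^j)\le\ell$, and therefore
\[
u_1(\tau,x_j)\le w_1(\tau,x_j,h^j)\le\ell+o(1).
\]
Apply \eqref{t1} to $u_1$ at the point $x_j+Gh^j$, between the times $t_j$ and $\tau$. By the last display $a^+\le\gamma^+(h^j)+C$, so $w_1(t_j,x_j,h^j)\le\ell+o(1)$. Hence $\limsup\Delta\le0$ along the subsequence. This contradicts $\Psi(t_j,x_j,h^j)\ge\Psi(t_0,x_0,0)>0$. \hfill$\Box$

\medskip
We can now prove the main result.

\begin{theorem}[Uniqueness Criterion]\label{main}
Assume \emph{(A1)--(A4)}. If \eqref{crit} holds, then $V$ is the only solution of \eqref{HJB} in $\Lip$. If \eqref{crit} fails, then \eqref{HJB} has a continuum of solutions in $\Lip$. When $G\R^m_+=\R^n$, the same alternative holds in the class of all continuous functions.
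\end{theorem}

\paragraph{Proof}
If $G\R^m_+=\R^n$, the constraint forces every solution to lie in $\Lip$. So only the first two assertions need a proof.

Assume \eqref{crit} and let $u\in\Lip$ be a solution. By \eqref{t2}, the nondecreasing function $r\mapsto w(t,x,re_i)$ is unbounded for each $i$ and each $t>0$. Thus $\Gamma u=+\infty$ for $t>0$. Lemma \ref{comp} and continuity give $V\le u$, and Lemma \ref{exist} gives $u\le V$.

Now assume that $\inf_{r\ge0}\gamma(re_i)>-\infty$ for some $i$. Take $p$ as in (A3), and $\nu\in(0,1)$ with $p\cdot G_j+K_j\ge\nu|G_j|$ for $j\ne i$. Let $x^\parallel=x\cdot G_i/|G_i|$, let $x^\perp$ be the component of $x$ orthogonal to $G_i$, and put
\[
\zeta(x)=\tfrac12\big(\jb{x^\parallel}-x^\parallel\big),\qquad\varrho(x)=\jb{x^\perp}+\zeta(x)\ge1 .
\]

\emph{Step 1: a subsolution with finite trace.} For $\delta\in(0,T)$ and $0\le t\le\delta$ define
\[
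\phi(t,x)=p\cdot x+\nu\Big[\frac t\delta\jb{x^\perp}-\Big(1-\frac t\delta\Big)\zeta(x)\Big].
\]
The bracket is $1$-Lipschitz in $x$ and nondecreasing in the direction $G_i$, so $\phi$ satisfies the constraint. For $r=(x^\parallel)^+/|G_i|$ we have $|x-rG_i|\le\varrho$ and $|\phi+rK_i|\le C\varrho$. Hence
\[
g(x,\phi)\ge\gamma(re_i)-C\varrho\ge-C\varrho .
\]
Also $\phi_t=\nu\varrho/\delta$, while $D\phi$ and $D^2\phi$ are bounded independently of $\delta$. Thus $\phi_t+H\ge(\nu/\delta-C)\varrho$. We fix $\delta$ so small that $\phi$ is a subsolution on $[0,\delta]\times\R^n$.

\emph{Step 2: joining $\phi$ to $V$.} The function $S=-\log(e^{-V}+e^{-\phi})$ is Lipschitz in $x$, satisfies the constraint, and lies below $V$ and $\phi$. Let $\varphi$ touch $S$ from above at some point with $0<t<\delta$. Then $\tilde\varphi=-\log(e^{-\varphi}-e^{-\phi})$ touches $V$ from above there. Let $\theta=e^{S-V}$, so that $1-\theta=e^{S-\phi}$. At the contact point,
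\begin{align*}
(\varphi_t,D\varphi)&=\theta(\tilde\varphi_t,D\tilde\varphi)+(1-\theta)(\phi_t,D\phi),\\
D^2\varphi&=\theta D^2\tilde\varphi+(1-\theta)D^2\phi-\theta(1-\theta)(D\tilde\varphi-D\phi)(D\tilde\varphi-D\phi)^\top .
\end{align*}
All these gradients are bounded, and
\[
\theta(V-S)+(1-\theta)(\phi-S)=-\theta\log\theta-(1-\theta)\log(1-\theta)\le\log2 .
\]
For each $v\in U$, add the subsolution inequalities of $V$ and $\phi$ with weights $\theta$ and $1-\theta$. Since $f$ is Lipschitz, we get $S_t+H\ge-C_0$ in the viscosity sense. Therefore $S-Ae^{(L+1)(\delta-t)}$ is a subsolution on $[0,\delta]\times\R^n$ for every $A\ge C_0$.

\emph{Step 3: the solutions.} For $a\ge0$ let
\[
\psi_a(t,x)=p\cdot x+\nu\jb{x^\perp}+\frac1{\delta-t}-a\quad(t<\delta),\qquad\psi_a=+\infty\quad(t\ge\delta).
\]
This is a ruled obstacle. By Lemma \ref{pen}, $V_{\psi_a}\ge V$ for $t\ge\delta$. Since $\psi_a\ge\phi-a$, the same lemma then gives
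\[
V_{\psi_a}\ge S-(C_0+a)e^{(L+1)(\delta-t)},\qquad t\le\delta .
\]
By Lemma \ref{exist}, $V_{\psi_a}$ is a solution in $\Lip$.

Maximality gives $V_{\psi_{a'}}\ge V_{\psi_a}-|a-a'|e^{L(T-t)}$. So $a\mapsto V_{\psi_a}(0,0)$ is continuous. It is at most $\nu+1/\delta-a$, and hence takes a continuum of values. \hfill$\Box$

\begin{theorem}[Classification]\label{class}
Assume \emph{(A1)--(A4)}.

\emph{(i)} Two solutions $u_1,u_2\in\Lip$ satisfy $u_1\le u_2$ if and only if $\Gamma u_1\le\Gamma u_2$. In particular, a solution in $\Lip$ is determined by its trace.

\emph{(ii)} If $g$ is bounded, the solutions in $\Lip$ are exactly the functions $V_\psi$ with $\psi$ a ruled obstacle. For each such solution $u$, the trace $\Gamma u$ is a ruled obstacle and $u=V_{\Gamma u}$.
\end{theorem}

\paragraph{Proof}
Part (i) follows from $u_1\le\Gamma u_1$ and Lemma \ref{comp}.

For (ii) we use the following observation. Let $\phi:\R^n\to\R$ be $\Lambda$-Lipschitz and satisfy the constraint, and let $\phi^\eta$ be its mollification at a scale $\eta\le\sqrt T$. Since $g$ is bounded,
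\begin{equation}\label{moll}
\phi^\eta(x)-C\eta-C(t_1-t)/\eta
\end{equation}
is a subsolution, and lies below $\phi$ for $t\le t_1$, once $C$ exceeds a constant depending only on $\Lambda$ and the data. Taking $\phi=\min(\Phi,\inf_t\psi(t,\cdot))$ and $t_1=T$, we see that $\inf_tV_\psi(t,0)>-\infty$ for every obstacle. By Lemma \ref{exist}, $V_\psi$ is a solution whenever $\psi$ is ruled.

Conversely, let $u\in\Lip$ be a solution and put $\psi=\Gamma u$. Then $\psi$ is lower semicontinuous, $\Gamma\psi=\psi$, and $\psi$ has every property of an obstacle except perhaps continuity in $t$. By \eqref{t1},
\[
\psi(s,\cdot)\le\psi(t,\cdot)+C\sqrt{t-s},\qquad s<t.
\]
Hence $\psi$ is left-continuous in $t$. For $t_0<T$ the right limit $\hat\psi=\psi(t_0+,\cdot)$ exists, and
\[
\psi(t_0,\cdot)\le\hat\psi\le\psi(t,\cdot)+C\sqrt{t-t_0},\qquad t>t_0 .
\]
Take $t_1>t_0$, $\eta=\sqrt{t_1-t_0}$ and $\phi=\min(u(t_1,\cdot),\hat\psi)$. For large $C$, independent of $t_1$, the function \eqref{moll} lies below $u$ at time $t_1$ and below $\psi$ for $t_0<t\le t_1$. Lemma \ref{comp} and the continuity of $u$ give $u(t_0,\cdot)\ge\phi-C\eta$. Taking traces, we get
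\[
\psi(t_0,\cdot)\ge\min(\psi(t_1,\cdot),\hat\psi)-C\eta\ge\hat\psi-C\eta .
\]
Letting $t_1\downarrow t_0$ proves right-continuity. So $\psi$ is a ruled obstacle. Finally, $u\le V_\psi$ by maximality, and $V_\psi\le u$ by Lemma \ref{comp}. \hfill$\Box$

\section{Solutions of Faster Growth}\label{s4}

We now drop the Lipschitz requirement on solutions and add the following assumption.

\begin{description}
\item[(A5)] $\Phi$ and $g(\cdot,0)$ are bounded, and $g$ is bounded below on $\R^n\times(-\infty,0]$.
\end{description}
It covers the bounded data of \cite{Z}, and also their discounted versions. Under (A5) the function $\gamma$ is bounded below, so uniqueness fails by Theorem \ref{main}. We show how to recognize the value function.

\begin{definition}[Action Ray]
A solution $u$ has an \emph{action ray} if there are $t\in(0,T)$, $x\in\R^n$ and $i$ such that $u(t,x)=u(t,x+rG_i)+rK_i$ for all $r\ge0$.
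\end{definition}

Such a half-line never meets the inaction region of \cite{HS,Z}. Put $\mathcal M(X)=\inf_{t,x,v}\frac12\Tr(\sigma\sigma^\top(t,x,v)X)$.

\begin{lemma}\label{ext}
Assume \emph{(A1)--(A5)}, and let $u$ be a solution without action rays. Then both $z=u$ and $z=-u$ satisfy
\begin{equation}\label{pucci}
z_t+\mathcal M(D^2z)-C_0(1+|z|+|Dz|)\le0
\end{equation}
in the viscosity sense, with $C_0$ depending only on the data.
\end{lemma}

\paragraph{Proof}
For $z=-u$ this follows from the subsolution property and $g(x,y)\le C(1+|y|)$.

Let $\varphi$ touch $u$ strictly from below at $(\bar t,\bar x)$, on a compact neighborhood $O$. As there is no action ray, there is $r_0$ with $w(\bar t,\bar x,r_0e_i)>u(\bar t,\bar x)$ for all $i$. On $O\times[0,r_0]^m$ the minimum of $w-\varphi$ is therefore $0$, and it is attained only at points $(\bar t,\bar x,h)$ with $|h|_\infty<r_0$.

Minimum points $(t,x,h)$ of $w-\varphi-\eta\sum_ih_i$ accumulate only at such points as $\eta\to0$. For small $\eta$, the variation \eqref{shift} gives $D\varphi\cdot G_i+K_i\ge\eta$ for all $i$. Hence
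\[
\varphi_t+H(t,x+Gh,w-Kh,D\varphi,D^2\varphi)\le0 .
\]
By (A5), $g(x+Gh,w-Kh)\ge-C(1+|w|)$. Letting $\eta\to0$ gives \eqref{pucci}. \hfill$\Box$

\begin{theorem}\label{growth}
Assume \emph{(A1)--(A5)}.

\emph{(i)} $V$ is the only solution of \eqref{HJB} that has no action ray and satisfies $|u(t,x)|\le Ae^{A|x|^2}$ for some $A>0$.

\emph{(ii)} If $G$ has rank $n$ and $\sigma\sigma^\top\ge\lambda I$ for some $\lambda>0$, then $V$ is the only continuous solution without action rays.
\end{theorem}

\paragraph{Proof}
Comparison with $\pm Ce^{C(T-t)}$ shows that $V$ is bounded, so it has no action ray. Let $u$ be a solution without action rays, and let $z=\pm u$. Below we compare $z$ with smooth subsolutions of \eqref{pucci}, which needs only the definition of a viscosity supersolution.

(i) Put $\ell(t)=(1+\|\Phi\|_\infty)e^{2C_0(T-t)}$. Suppose that $z\ge-\ell$ at a time $t_1$, as is the case for $t_1=T$. If $\kappa$ is large in terms of $A$ and the data, then for every $\varepsilon>0$ the function
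\[
-\ell(t)-\varepsilon\exp\big\{(2A+\kappa(t_1-t))\jb{x}^2\big\}
\]
is a strict classical subsolution of \eqref{pucci} for $0\le t_1-t\le A/\kappa$. It lies below $z$ at time $t_1$ and for large $|x|$, hence on the whole strip. Letting $\varepsilon\to0$ and iterating, we get $|u|\le\ell$.

Thus $u$ is bounded and $\Gamma u=+\infty$. Lemma \ref{comp} gives $V\le u$, and Lemma \ref{exist} gives $u\le V$.

(ii) The bound $\ell$ does not depend on $A$. It therefore suffices to show, for each $t_*>0$, that $z\le Ae^{A|x|^2}$ on $[t_*,T]\times\R^n$ for some $A$.

Let $\mathcal C$ be the cone generated by $n$ independent columns of $G$ if $z=u$, and its negative if $z=-u$. The constraint gives
\begin{equation}\label{mono}
z(t,x')\ge z(t,x)-C|x'-x|\qquad\text{if }x'-x\in\mathcal C .
\end{equation}
Choose $x_*$ such that the closed ball $\bar B(x_*,1)$ lies in $\mathcal C$. Then $\bar B(rx_*,r)\subset\mathcal C$ for all $r>0$.

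Fix $(t_1,x_1)$ with $t_1\ge t_*$ and $z_1:=z(t_1,x_1)>0$. Set
\[
r=1+|x_1|,\qquad c(t)=\big(1+(r-1)t/t_1\big)x_*,\qquad\omega(t,x)=1-|x-c(t)|^2 .
\]
Each section of the tube $\{0\le t\le t_1,\ \omega\ge0\}$ lies in $\mathcal C$, and its top $\bar B(rx_*,1)$ lies in $x_1+\mathcal C$. By \eqref{mono}, $z\ge-C_1r$ on the tube and $z\ge z_1-C_1r$ on its top, with $C_1\ge1$ independent of $(t_1,x_1)$.

We use a barrier on this slanted tube, as in Krylov and Safonov \cite{KS}:
\[
\phi=z_1e^{-\kappa(t_1-t)}\omega^2-C_1re^{2C_0(t_1-t)} .
\]
We have $D^2\omega^2=8(x-c)(x-c)^\top-4\omega I$ and $|c'|\le r|x_*|/t_*$. Hence the left side of \eqref{pucci}, evaluated on $\phi$, is at least
\[
z_1e^{-\kappa(t_1-t)}\big(\kappa\omega^2-C_2r\omega+4\lambda\big),
\]
where $C_2$ depends on $t_*$ but not on $(t_1,x_1)$. This is positive for $\kappa=C_2^2r^2/\lambda$. Since $\phi\le z$ on the top and on the side of the tube, $\phi\le z$ throughout. At $(0,x_*)$ this reads
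\[
z_1\le e^{\kappa t_1}\big(z(0,x_*)+C_1re^{2C_0t_1}\big),
\]
which is the required bound. \hfill$\Box$

\begin{remark}
The rank condition cannot be omitted in (ii). Take $n=2$, $G=(1,0)^\top$, $K=1$, $\sigma=I$ and $b=f=\Phi=0$. Tychonoff's null solution of the heat equation \cite{T}, as a function of $(T-t,x_2)$, solves \eqref{HJB} and has no action ray.
\end{remark}

\section{Examples}\label{s5}

\begin{example}
In the model \eqref{model} we have $\gamma(r)=-\rho r$. By Theorem \ref{main}, the solution is unique in $\Lip$ exactly when $\rho>0$. It is also unique if $\rho u$ is replaced by $-\log\log(e+u^-)$.

Let $\rho=0$. The function \eqref{explicit} can be checked directly. It is continuous, tends to $0$ as $t\to T$, and has slope in $[-1,0]$. Along Brownian paths it is a submartingale, so it is a subsolution. It is a martingale until the path reaches $\{x\ge1/(T-t)\}$, and in that region its slope is $-1$. So it is a supersolution too.

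We can also list all solutions in $\Lip$ when $\rho=0$. Each has a trace of the form $c(t)-x$. We claim that $u\mapsto c$ is a bijection onto the continuous nondecreasing functions $c:[0,T]\to(-\infty,+\infty]$ with $c(T)=+\infty$.

By Theorem \ref{class}, the map is injective and $c$ is continuous. It is nondecreasing because $u(s,x)\le\E[u(t,x+W_{t-s})]\le c(t)-x$ for $s<t$. Conversely, for any such $c$ the function $\psi=c(t)-x$ is a ruled obstacle. For real $a\le c(t_0)$, Lemma \ref{pen} gives
\[
\E\big[\min(0,a-x-W_{T-t})\big]\le V_\psi(t,x)\le c(t)-x,\qquad t\ge t_0 .
\]
The left side has trace $a-x$, so $\Gamma V_\psi=\psi$. The value function corresponds to $c\equiv+\infty$.
\end{example}

\begin{example}
For general $G$, the class $\Lip$ in Theorem \ref{main} cannot be replaced by the functions of linear growth. Let $0<\rho\le e^{-6T}$ and consider, on $\R^2$,
\[
\min\{u_t+\tfrac12u_{x_2x_2}+\rho u,\ u_{x_1}+1\}=0,\qquad u(T,\cdot)=0 .
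\]
Condition \eqref{crit} holds, so $0$ is the only solution in $\Lip$. Let $\tau$ be the first time $s\ge t$ with $x_2+W_s-W_t=0$, put $c(s)=1/(T-s)$, and define
\[
u(t,x)=-\E\big[e^{\rho(\tau-t)}(x_1-c(\tau))^+\mathbf 1_{\{\tau<T\}}\big].
\]
This function is continuous and nonzero, has linear growth, and solves $u_t+\frac12u_{x_2x_2}+\rho u=0$ for $x_2\ne0$.

The function $\chi=1-e^{6(t-T)}x_2^2/(1+x_2^2)$ satisfies
\[
\chi_t+\tfrac12\chi_{x_2x_2}+\rho\chi\le\rho-e^{6(t-T)}\le0 .
\]
Hence $\E[e^{\rho(\tau-t)}\mathbf 1_{\{\tau<T\}}]\le\chi\le1$, and $u$ satisfies the constraint. For $s\ge t$ we also get $u(s,x)\ge-(x_1-c(t))^+\chi(s,x_2)$, with equality at $(t,x_1,0)$. This gives the subsolution property at that point.

If $x_1<c(t)$, then $u$ vanishes near $(t,x_1,0)$. If $x_1\ge c(t)$, an action ray starts there. In both cases the supersolution property holds, so $u$ is a second solution.
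\end{example}

\appendix
\section{Proof of Lemma \ref{lin}}

Adding $|t-\bar t|^4+|x-\bar x|^4+|h-\bar h|^4$ to $\Theta$, we may assume that the maximum is strict. Let $\tilde w=\Theta(\cdot,w_2)$. For $\beta\ge\alpha$, maximize
\[
w_1(t,x,h)-\tilde w(t',x',h)-\tfrac\alpha2|x-x'|^2-\tfrac\beta2|t-t'|^2
\]
over a small compact neighborhood, subject to $h\ge\bar h$. As $\alpha\to\infty$, both $(t,x,h)$ and $(t',x',h)$ tend to $(\bar t,\bar x,\bar h)$.

The vector $p=\alpha(x-x')$ satisfies $|p|\le\Lambda$, so $\alpha|x-x'|^2\to0$. Also $|t-t'|\le C\beta^{-1/2}$. We can therefore choose $\beta=\beta(\alpha)$ so large that
\begin{equation}\label{sig}
\alpha\sup_{v\in U}|\sigma(t,x+Gh,v)-\sigma(t',x'+Gh,v)|^2\to0 .
\end{equation}

Freeze $h$, apply \cite[Theorem 3.2]{CIL} in the variables $(t,x)$ and $(t',x')$, and keep the spatial blocks of the matrices. We obtain a limiting superjet $(a,p,X)$ of $w_1$ at $(t,x)$ and a limiting subjet $(a,p,X')$ of $\tilde w$ at $(t',x')$ such that
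\begin{equation}\label{mat}
X\zeta\cdot\zeta-X'\zeta'\cdot\zeta'\le3\alpha|\zeta-\zeta'|^2,\qquad\zeta,\zeta'\in\R^n .
\end{equation}
Since $\Theta_y>0$, the chain rule gives a limiting subjet $(a',q,X'')$ of $w_2$ with
\[
a=\Theta_t+\Theta_ya',\qquad p=\Theta_x+\Theta_yq,\qquad X'=\Theta_yX''+M .
\]

Now replace $(x',h)$ by $(x'-rG_i,h+re_i)$ with $r>0$ small. Then $w_1$ does not decrease, and $w_2$ increases by $rK_i$ by \eqref{shift}. Maximality gives, as $r\to0$,
\[
\Theta_y(q\cdot G_i+K_i)\ge-\Theta_{h_i}>0 .
\]
The gradient constraint of $u_2$ is thus inactive, and
\[
a'+H(t',x'+Gh,u_2,q,X'')\le0 .
\]
Choose $v$ attaining the minimum in this Hamiltonian. The subsolution inequality of $u_1$ at $(t,x+Gh)$ holds for the same $v$. Subtract from it $\Theta_y$ times the inequality for $u_2$. By \eqref{mat} and \eqref{sig}, the terms containing $X$ and $X'$ contribute at most $o(1)$. Since $p$, $q$ and $v$ stay in compact sets, \eqref{lineq} follows along a subsequence. \hfill$\Box$

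\begin{thebibliography}{99}

\bibitem{AB} R. Atar, A. Budhiraja, Singular control with state constraints on unbounded domain, Ann. Probab. 34 (2006) 1864--1909.

\bibitem{ABW} R. Atar, A. Budhiraja, R.J. Williams, HJB equations for certain singularly controlled diffusions, Ann. Appl. Probab. 17 (2007) 1745--1776.

\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, Stochastics Stochastics Rep. 60 (1997) 57--83.

\bibitem{BC} J.A. Bather, H. Chernoff, Sequential decisions in the control of a spaceship, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. 3, 1967, 181--207.

\bibitem{BCH} B. Bouchard, P. Cheridito, Y. Hu, BSDE formulation of combined regular and singular stochastic control problems, arXiv:1801.03336.

\bibitem{BL1} R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations, SIAM J. Control Optim. 47 (2008) 444--475.

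\bibitem{BL2} R. Buckdahn, J. Li, Stochastic differential games with reflection and related obstacle problems for Isaacs equations, Acta Math. Appl. Sin. Engl. Ser. 27 (2011) 647--678; arXiv:0707.1133.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1--67.

\bibitem{EMP} R. Elie, L. Moreau, D. Possama\"{\i}, On a class of path-dependent singular stochastic control problems, arXiv:1701.08861.

\bibitem{FS} W.H. Fleming, H.M. Soner, Controlled Markov Processes and Viscosity Solutions, Springer, 1993.

\bibitem{HS} U.G. Haussmann, W. Suo, Singular optimal stochastic controls II: Dynamic programming, SIAM J. Control Optim. 33 (1995) 937--959.

\bibitem{IM} H. Ishii, H. Mitake, Representation formulas for solutions of Hamilton-Jacobi equations with convex Hamiltonians, Indiana Univ. Math. J. 56 (2007) 2159--2183.

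\bibitem{KS} N.V. Krylov, M.V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981) 151--164.

\bibitem{P} S. Peng, A generalized dynamic programming principle and Hamilton-Jacobi-Bellman equation, Stochastics Stochastics Rep. 38 (1992) 119--134.

\bibitem{T} A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur, Mat. Sb. 42 (1935) 199--216.

\bibitem{W} B. Wang, Singular control of stochastic linear systems with recursive utility, Systems Control Lett. 51 (2004) 105--122.

\bibitem{Wi} D.V. Widder, Positive temperatures on an infinite rod, Trans. Amer. Math. Soc. 55 (1944) 85--95.

\bibitem{WY} Z. Wu, Z. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton-Jacobi-Bellman equation, SIAM J. Control Optim. 47 (2008) 2616--2641.

\bibitem{Z} L. Zhang, Singular optimal controls of stochastic recursive systems and Hamilton-Jacobi-Bellman inequality, J. Differential Equations 266 (2019) 6383--6425; arXiv:1811.01311.

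\end{thebibliography}

\end{document}
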